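# Definability in Guarded Negation Fixpoint Logic without a Bound on Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sentence of guarded second-order logic that is promised to be invariant under guarded negation bisimulation of a given width. We show that one can decide whether it is equivalent, over all structures, to a sentence of guarded negation fixpoint logic (GNFP), and likewise of unary negation fixpoint logic (UNFP). The width of the target sentence is unrestricted, and its relations and guards may be prescribed. This answers a question of Benedikt, Bourhis and Vanden Boom. For input in GNFP the problem is 2-ExpTime-complete, and a definition in normal form needs at most triply exponential width, a bound that is attained. For the same input, definability in the width-$k$ fragment of UNFP is 2-ExpTime-complete, even when $k$ is given in binary.

## 1. Introduction

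Unary negation fixpoint logic (UNFP) [tCS13] and guarded negation fixpoint logic (GNFP) [BtCS15] combine conjunctive queries, recursion and a restricted negation while remaining decidable. Each is the union of a hierarchy of fragments, $\mathrm{UNFP}^k$ and $\mathrm{GNFP}^k$. The *width* $k$ bounds the number of variables in the conjunctive queries from which a sentence is built. It also bounds the tree-width of the models that have to be considered, which makes tree automata applicable.

It is natural to ask whether a given sentence can be rewritten into one of these logics. Benedikt, Bourhis and Vanden Boom [BBV19] studied this for sentences of guarded second-order logic (GSO) that are invariant under guarded negation bisimulation of some width. This class contains GNFP and the larger logic of [BBV16]. They proved that definability in guarded fixpoint logic is decidable, and 2-ExpTime-complete for input in GNFP. They also proved that definability in $\mathrm{GNFP}^k$ and $\mathrm{UNFP}^k$ is decidable for each given $k$. They left open the decidability of definability in GNFP and UNFP themselves, and suggested bounding the width of a definition in terms of the input. They also asked for the complexity when $k$ is given.

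Our main theorem removes the width restriction, for the same class of inputs and for any choice of target relations and guards. For input in GNFP we show that the problem is 2-ExpTime-complete, so it is no harder than satisfiability. For such input we also determine the width that a definition may need, which is triply exponential. The complexity bound therefore cannot be obtained by writing down a candidate in normal form and testing equivalence.

Instead, we characterize definability by two tests. Both concern only structures whose tree-width is bounded in terms of the *input*.

1. The *absorption test* says that the truth value is unchanged when a homomorphic preimage of a structure is attached to it along guarded sets.
2. The *cut test* says that the truth value is unchanged when we take two copies of a tree-like structure, cut them at places that are far apart, and glue the pieces together along guarded sets and small sets.

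There is one cut test for each size of separator. Applying the tests in order of decreasing size turns any structure into one glued from pieces of bounded height. These pieces can then be shrunk to bounded size and described by conjunctive queries. A pumping argument gives a computable bound for "far apart".

A third test handles a prescribed width for unary negation. It shows that $\mathrm{UNFP}^k$ definability of GNFP sentences is 2-ExpTime-complete, with $k$ in binary.

### Related work

The closest work is [BBV19], which builds on the characterization theorems of Janin and Walukiewicz [JW96] and of Grädel, Hirsch and Otto [GHO02]. We use its forward mapping. We also use its idea of a *view automaton*, which runs on the code of one structure while simulating an automaton on another. Its plump unravellings contain weakened copies of parts of a structure, and homomorphic preimages play that role here. Figueira and Morvan [FM22] decide equivalence to a query of prescribed tree-width for unions of conjunctive two-way regular path queries.

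Asking for some width, rather than a given one, is a kind of boundedness problem. Otto [Ott99] decided whether a $\mu$-calculus formula is equivalent to a modal formula of some depth. Jung and Kołodziejski [JK25] treat the corresponding separation problem with tree automata. Boundedness for guarded logics is studied in [BOW14, BtCCV15]. These works eliminate recursion, whereas our target sentences keep arbitrary nested fixpoints.

Several other ingredients are borrowed. The two staggered families of cuts come from the usual proof that trees have asymptotic dimension at most one (see [BD08]). We present bisimulations as open maps, following [JNW96]. Our decomposition of conjunctive queries is a form of treeification [BGO14], and our pumping argument is in the spirit of those for prompt liveness [KPV09].

### Organization

Section 2 introduces the logics and the gluing constructions. Section 3 gives the forward and backward mappings and states the main theorem. Section 4 characterizes definability by the two tests. Section 5 decides the tests and proves the lower bounds. Section 6 treats $\mathrm{UNFP}^k$, and Section 7 concludes.

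## 2. Preliminaries

Signatures are finite and relational, with positive arities and no constants. Arities count in unary towards the size of an input. Equivalence always means equivalence over all structures, finite or infinite. We admit the empty structure; the other convention is recovered by conjoining $\exists x\,(x=x)$ to the input. We write $\mathfrak B[Y]$ for the substructure induced on $Y$.

### 2.1. Guardedness and the logics

Fix $\sigma_g\subseteq\sigma$. A set is *guarded* in a $\sigma$-structure if it has at most one element, or if its elements all occur in a single $\sigma_g$-fact. A *guard* $\alpha(\bar x)$ is $\top$, an equality or a $\sigma_g$-atom, with variables exactly $\bar x$.

The logic $\mathrm{GNFP}[\sigma,\sigma_g]$ is built from $\sigma$-atoms and equalities by $\wedge$, $\vee$, $\exists$, guarded negation and guarded least fixpoints without first-order parameters. Its *strict normal form* is

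$$\theta::=\bigvee_i\exists\bar y_i\bigwedge_j\psi_{ij},$$

$$\psi::=\top\mid\bot\mid R\bar x\mid x=y\mid Z\bar x\mid\alpha(\bar x)\wedge\theta(\bar x)\mid\alpha(\bar x)\wedge\neg\theta(\bar x)\mid[\mathbf{lfp}_{Z,\bar x}.\,\alpha(\bar x)\wedge\theta](\bar y),$$

where $Z$ occurs only positively under its binder. The *width* of a formula is the largest number of free first-order variables in a subformula. The fragment $\mathrm{GNFP}^k[\sigma,\sigma_g]$ consists of the normal form formulas of width at most $k$. Every formula $\phi$ can be converted to a normal form of exponential size and width at most $|\phi|$ [BBV19, Proposition 2.1].

We put $\mathrm{GNFP}[\sigma]=\mathrm{GNFP}[\sigma,\sigma]$ and $\mathrm{UNFP}[\sigma]=\mathrm{GNFP}[\sigma,\emptyset]$. Their fixpoint-free fragments are GNF and UNF. Greatest fixpoints are expressible by guarded complementation, and simultaneous fixpoints by the Bekič principle [AN01]. Neither increases the width.

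### 2.2. Bisimulations and covers

A position of the $\mathrm{GN}^l[\sigma]$ game of [BBV19] is a partial homomorphism from either of two structures to the other, with at most $l$ elements in its domain. Spoiler has three kinds of move.

- He may shrink the domain.
- He may enlarge it, and Duplicator must then extend the map.
- If the domain has at most one element or is the set of elements of a $\sigma$-fact, he may require the map to be a partial isomorphism and invert it.

A sentence is *$\mathrm{GN}^l[\sigma]$-invariant* if it has the same value in any two structures on which Duplicator can play forever from the empty map. This property persists when $l$ increases. Sentences of $\mathrm{GNFP}^l[\sigma]$ are $\mathrm{GN}^l[\sigma]$-invariant and can be translated into GSO [BtCS15, BBV19].

For the target logic we use a functional notion. A homomorphism $h:\mathfrak B'\to\mathfrak B$ is a *$k$-cover* if every guarded set $G$ of $\mathfrak B'$ satisfies:

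1. $h$ is a partial isomorphism on $G$;
2. whenever $h(G)\subseteq Y\subseteq B$ and $|Y|\le k$, there is a homomorphism $s:\mathfrak B[Y]\to\mathfrak B'$ with $h\circ s=\mathrm{id}$ and $s(h(b))=b$ for all $b\in G$.

**Lemma 2.1.** *If $h:\mathfrak B'\to\mathfrak B$ is a $k$-cover, then $\mathfrak B'$ and $\mathfrak B$ agree on all sentences of $\mathrm{GNFP}^k[\sigma,\sigma_g]$.*

*Proof.* We show by induction on the normal form that a formula holds of a guarded tuple $\bar b$ of $\mathfrak B'$ iff it holds of $h(\bar b)$. Free fixpoint variables are assumed to have this property, and to contain only tuples that satisfy their guards. Atoms are handled by (1), the connectives are immediate, and fixpoints follow by induction on the approximants.

Consider $\exists\bar y\bigwedge_j\psi_j$. Every conjunct other than a $\sigma$-atom or an equality implies a guard on its free variables. So $h$ sends a satisfying assignment in $\mathfrak B'$ to one in $\mathfrak B$. Conversely, let $Y$ be the range of a satisfying assignment extending $h(\bar b)$, and take $s$ from (2). It preserves the atoms and the guards. The remaining conjuncts then hold by induction, since $h\circ s=\mathrm{id}$. ∎

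### 2.3. Complexes and systems

Fix $l\ge2$, at least as large as every arity in $\sigma$. A *complex* is a $\sigma$-structure with two families of sets, the *cells* and the *ports*, both closed under subsets, such that:

- cells have at most $l$ elements, and the elements of each fact form a cell;
- every port is a cell, and every guarded set is a port.

A *morphism* of complexes is a homomorphism that sends cells to cells and maps each port isomorphically onto a port. Subcomplexes are always induced. For a structure $\mathfrak A$, the complex $\mathfrak A^\sharp$ has all sets of size at most $l$ as cells, and exactly the guarded sets as ports.

A *tree complex* is a complex together with a rooted tree decomposition such that the cells are exactly the subsets of the bags. The *separator* $S_e$ of an edge $e$ is the intersection of its two bags. We call $e$ a *$j$-edge* if $|S_e|=j$, and a *port edge* if $S_e$ is a port. Any connected set of nodes *spans* a tree complex, namely the subcomplex on the union of its bags. The *blocks* are the complexes spanned by the components that remain when all port edges are deleted. A disjoint union of tree complexes becomes a tree complex by adding a root with an empty bag.

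For a complex $\mathfrak B$, let $K(\mathfrak B)$ be the set of tuples of length at most $l$ whose entries form a cell. Repetitions are allowed. The *type* of a tuple records its length, its atomic type including equalities, and which sets of its entries are ports. A tuple is a port if its set of entries is.

For $\pi:\{1,\dots,m'\}\to\{1,\dots,m\}$ with $m'\le l$, the *$\pi$-face* of $x=(b_1,\dots,b_m)$ is $x\pi=(b_{\pi(1)},\dots,b_{\pi(m')})$. We then call $x$ a *$\pi$-coface* of $x\pi$. Faces of ports are ports, so cofaces of non-ports are non-ports.

A *system* is a quotient $X=K(\mathfrak C)/{\approx}$, where equivalent tuples have equal types and equivalent $\pi$-faces for every $\pi$. Its elements, called *points*, inherit types and faces. If $\mathfrak C$ is given as a disjoint union of tree complexes, these are the *parts* of $X$. The sum $X+X'$ is the disjoint union with the two empty tuples identified.

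The system $X$ is *over* a complex $\mathfrak B$ if it comes with a morphism $\mathfrak C\to\mathfrak B$ under which equivalent tuples have the same image. In that case we define

$$X/\mathfrak B\ :=\ X\text{ with all ports that have the same image in }\mathfrak B\text{ identified.}$$

This is again a system, because morphisms are isomorphisms on ports. Its non-ports are those of $X$.

A map $p:X\to X'$ between systems is *open* if it preserves types and faces, and every $\pi$-coface of $p(x)$ is the image of a $\pi$-coface of $x$. Open maps are surjective, since every point is a coface of the empty tuple.

**Lemma 2.2.** *Let $X,X',W$ be systems over $\mathfrak B$. An open map $p:X\to X'$ that preserves images in $\mathfrak B$ induces an open map $(X+W)/\mathfrak B\to(X'+W)/\mathfrak B$.*

*Proof.* Extend $p$ by the identity on $W$. The extension is open and descends to the quotients. Nothing changes at non-ports. Let $x$ be a port, and suppose that $y\pi$ is identified with $p(x)$. For any preimage $x'$ of $y$, the face $x'\pi$ is a port with the same image as $x$. It is therefore identified with $x$. ∎

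### 2.4. Unfoldings and unravellings

**Lemma 2.3 (Unfolding).** *Let $X$ be a system with parts $\mathfrak P_i$. There are a tree complex $\mathfrak U$, which is a union of copies of the parts, and an open map $p:K(\mathfrak U)\to X$ that sends each copy of a tuple to its class, such that:*

- **(U1)** *The tree of $\mathfrak U$ consists of a root with an empty bag, the trees of the copies, and linking edges. The separator of a linking edge is empty, or is a copy of a tuple whose class is not a singleton.*
- **(U2)** *If $p(\bar u)$ is the class of a tuple $\bar c$ of $\mathfrak P_i$, then in some copy of $\mathfrak P_i$ the copy of $\bar c$ is $\bar u$.*

*If $X$ is over $\mathfrak B$, the maps on the parts induce a morphism $\mathfrak U\to\mathfrak B$. If the parts have at most $\kappa$ nodes in total, with $\kappa$ infinite, then so does $\mathfrak U$.*

*Proof.* Link one copy of each part to the root, and then repeat the following step $\omega$ times. For each copy made in the previous step, each tuple $\bar c$ of it, and each $\bar d\approx\bar c$ with $\bar d\ne\bar c$, add a fresh copy of the part containing $\bar d$. Identify its $\bar d$ with the given copy of $\bar c$, and link two nodes that contain these tuples.

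The identified tuples have equal types. So each copy is a subcomplex of the result, and the result is a tree complex. A tuple that lies in two copies lies in all linking separators between them. Since $\approx$ respects faces, $p$ is well defined. Properties (U1) and (U2) hold by construction, and (U2) implies that $p$ is open. The last two assertions are immediate. ∎

We call $\mathfrak U$ the *unfolding* of $X$. A morphism $f:\mathfrak C\to\mathfrak B$ is *aligned* if $\mathfrak C$ and $\mathfrak B$ are tree complexes on the same tree and $f$ maps each bag into the bag at the same node.

**Lemma 2.4 (Unravelling).** *For every morphism $f:\mathfrak C\to\mathfrak B$ there are an aligned morphism $\tilde f:\tilde{\mathfrak C}\to\tilde{\mathfrak B}$ and morphisms $\tilde{\mathfrak B}\to\mathfrak B$ and $\tilde{\mathfrak C}\to\mathfrak C$ that induce open maps*

$$K(\tilde{\mathfrak B})\to K(\mathfrak B)\qquad\text{and}\qquad(K(\tilde{\mathfrak B})+K(\tilde{\mathfrak C}))/\tilde{\mathfrak B}\to(K(\mathfrak B)+K(\mathfrak C))/\mathfrak B .$$

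*Proof.* The nodes are the finite sequences, starting with $(\emptyset,\emptyset)$, of pairs $(G,H)$ in which $G$ is a cell of $\mathfrak B$, $H$ is a cell of $\mathfrak C$, and $f(H)\subseteq G$. At a node ending in $(G,H)$ the two bags are copies of the subcomplexes on $G$ and $H$. An element that was already present at the parent keeps its copy, and the other elements get fresh copies. The map $\tilde f$ acts as $f$ in each bag. The two projections send copies to originals.

Take a tuple at a node $v$ and a coface $\bar c$ of its projection, with set of entries $H$. This coface lifts at the child of $v$ given by $(H,\emptyset)$ if $\bar c$ is in $\mathfrak B$, and by $(f(H),H)$ if it is in $\mathfrak C$.

For the quotients one case remains. Every port class contains a tuple $\tilde b$ of $\tilde{\mathfrak B}$, say at $v$, with projection $\bar b$. Suppose that $\bar c\in K(\mathfrak C)$ has a port face $\bar c\pi$ with $f(\bar c\pi)=\bar b$. The copy $\tilde c$ at the child $(f(H),H)$ satisfies $\tilde f(\tilde c\pi)=\tilde b$, as required. ∎

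When $\mathfrak C$ is empty we call $\tilde{\mathfrak B}$ the *unravelling* of $\mathfrak B$. It has at most $\max(|B|,\aleph_0)$ nodes.

### 2.5. Automata

An *automaton on systems* has a finite set $Q$ of states. Each state has an arity, a priority, an owner (Eve or Adam), and one instruction. On a system $X$ it defines a game with positions $(x,q)$, where the length of $x$ is the arity of $q$. The possible instructions are:

- test an atom, an equality or the negation of one on $x$, and stop, with Eve winning iff the test succeeds;
- let the owner choose the next state from a given set;
- move to $(x\pi,q')$;
- let the owner choose a $\pi$-coface $x'$ of $x$, and move to $(x',q')$.

A player who cannot move loses. Eve wins an infinite play if the largest priority seen infinitely often is even. The automaton *accepts* $X$ if she wins from the empty tuple and the initial state.

An open map is a bisimulation between these games, so **open maps preserve and reflect acceptance**. We use the positional determinacy of parity games and the fixpoint description of their winning regions (see [AN01]).

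## 3. Forward and backward mappings

### 3.1. Forward mapping

**Lemma 3.1.** *From a $\mathrm{GN}^l[\sigma]$-invariant sentence $\phi\in\mathrm{GSO}[\sigma]$ one can construct an automaton $\mathcal A$ such that:*

1. *for every tree complex $\mathfrak B$, it accepts $K(\mathfrak B)$ iff $\mathfrak B\models\phi$;*
2. *for every structure $\mathfrak A$, it accepts $K(\mathfrak A^\sharp)$ iff $\mathfrak A\models\phi$.*

*If $\phi\in\mathrm{GNFP}[\sigma]$ and $l\ge|\phi|$, the construction takes exponential time.*

*Proof.* Item (2) follows from (1), applied to the unravelling of $\mathfrak A^\sharp$. Indeed, Duplicator wins the $\mathrm{GN}^l[\sigma]$ game between the unravelling and $\mathfrak A$. From the unravelling she plays restrictions of the projection. From $\mathfrak A$ she plays inverses of its restrictions to cells, which she can extend by openness.

*General input.* We use [BBV19, Lemma 3.1]. It constructs a $\mu$-calculus formula $\phi^\mu$ that holds in a consistent tree code with bags of size at most $l$ iff the decoded structure satisfies $\phi$. In these codes a node carries the size and the facts of an enumerated bag. An edge carries a partial injection that identifies positions of its two bags. Consistency means that the root bag is empty, the labels respect the bag sizes, and adjacent nodes agree on identified positions.

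Form a transition system on the repetition-free tuples of $K(\mathfrak B)$, labelled by their lengths and facts. Put a $\rho$-edge from $\bar b$ to $\bar b'$ whenever $b_i=b'_{\rho(i)}$ for all $i\in\mathrm{dom}(\rho)$. The tree of paths from the empty tuple is a consistent code. Its decoding $\mathfrak B'$ has a natural homomorphism $h$ to $\mathfrak B$, which is a partial isomorphism on each bag.

The inverse of $h$ on any bag extends to a homomorphism $s:\mathfrak B\to\mathfrak B'$ with $h\circ s=\mathrm{id}$. To obtain it, re-root the decomposition of $\mathfrak B$ at a node containing the image of the bag, and copy it below that bag. Duplicator wins between $\mathfrak B'$ and $\mathfrak B$ by playing restrictions of $h$ and of such maps $s$.

Thus $\phi^\mu$ holds at the empty tuple iff $\mathfrak B\models\phi$. A $\rho$-edge is a face move followed by a coface move to a repetition-free tuple. Hence the evaluation game of $\phi^\mu$ is given by an automaton on $K(\mathfrak B)$.

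*Input in GNFP.* Put $\phi$ in normal form, and consider a disjunct $\exists\bar y\bigwedge_j\psi_j$. Each conjunct holds only of tuples that lie in a cell. Call two variables adjacent if they are free in a common conjunct. For a nonempty connected set $U\subseteq\bar y$, let

$$\gamma_U=\exists U\bigwedge\{\psi_j:\text{some variable of }U\text{ is free in }\psi_j\}.$$

The disjunct is the conjunction of the formulas $\gamma_U$, for the components $U$ of $\bar y$, with the conjuncts that do not involve $\bar y$.

Suppose that the free variables $\bar x$ of $\gamma_U$ are assigned within a cell of a tree complex. We claim that $\gamma_U$ is then equivalent to

$$\bigvee_{y\in U}\exists y\Big(\text{“}\bar xy\text{ lies in a cell”}\wedge\bigwedge\{\psi_j:\mathrm{free}(\psi_j)\cap U=\{y\}\}\wedge\bigwedge_{U'}\gamma_{U'}\Big),$$

where $U'$ ranges over the components of $U\setminus\{y\}$. This formula clearly implies $\gamma_U$. Conversely, take a satisfying assignment, and let $T_z$ be the subtree of nodes that contain the value of $z$. The set $\bigcup_{y\in U}T_y$ is connected and meets $T_x$ for each $x\in\bar x$. The sets $T_x$ meet each other. By the Helly property of subtrees, all these sets have a common node, which proves the claim.

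Apply this rewriting recursively, sharing equal subformulas. Each disjunct gives at most $2^l$ formulas $\gamma_U$, so there are exponentially many subformulas in total. In the evaluation game of the result, quantifiers are coface moves, and passing to a subformula is a face move. ∎

From now on $\mathcal A$ is the automaton for the input $\phi$. We write $X\equiv X'$ if $\mathcal A$ accepts both systems or neither.

### 3.2. Backward mapping

For $N\in\mathbb N$ and a cardinal $k$, let $\mathcal P_{N,k}$ contain one representative of each isomorphism class of complexes that have at most $k$ elements and can be made into tree complexes of height at most $N$. Fix such a decomposition for each representative. We use the same representatives for different $k$. For finite $k$ this set is finite and computable, since one branch per cell suffices in a decomposition.

For a structure $\mathfrak A$, let $\mathfrak D_{N,k}$ be the disjoint union that has one summand $(\mathfrak P,g)$, a copy of $\mathfrak P$, for each $\mathfrak P\in\mathcal P_{N,k}$ and each morphism $g:\mathfrak P\to\mathfrak A^\sharp$. Put

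$$P_{N,k}(\mathfrak A)=K(\mathfrak D_{N,k})/\mathfrak A^\sharp .$$

**Lemma 3.2.** *For finite $k\ge1$ one can construct $\psi_{N,k}\in\mathrm{GNFP}[\sigma,\sigma_g]$ such that $\mathfrak A\models\psi_{N,k}$ iff $\mathcal A$ accepts $P_{N,k}(\mathfrak A)$. It has a normal form of width at most $k+l+l(k+1)^l$, and of width at most $k$ if $\sigma_g=\emptyset$.*

*Proof.* Identify the ports of $P_{N,k}(\mathfrak A)$ with their images, which are guarded tuples of $\mathfrak A$. Between two visits to ports a play stays in one summand. We summarize these stretches.

Play the game of $\mathcal A$ on $K(\mathfrak P)$ from $(\bar c,q')$, and interrupt it as soon as the current tuple is a port, possibly at once. The *outcome* $(\bar d,q'',p)$ consists of the position reached and the largest priority seen. A set $O$ of outcomes is *enforceable* if Eve can ensure that every play either has its outcome in $O$, or is never interrupted and is won by her. This is decidable, and it does not depend on $g$.

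The summary game has positions $(\bar a,q,p)$ of priority $p$, with $\bar a$ guarded in $\mathfrak A$. Instructions other than coface moves are executed as before, with $p$ the priority of the new state. A coface instruction $(\pi,q')$ is executed as follows.

1. Its owner chooses $(\mathfrak P,g)$ and $\bar c\in K(\mathfrak P)$ such that $\bar c\pi$ is a port and $g(\bar c\pi)=\bar a$.
2. Eve chooses a set $O$ that is enforceable from $(\bar c,q')$.
3. Adam chooses $(\bar d,q'',p)\in O$, and play continues from $(g(\bar d),q'',p)$.

The two games have the same winner. Given a winning strategy in the original game, Eve announces the outcomes that it allows. Given one in the summary game, she plays strategies that enforce the announced sets. Corresponding infinite plays have the same largest recurring priority.

Eve's winning region in the summary game is the solution of a system of equations $Z_{q,p}(\bar x)=\Phi_q(\bar x)$. The fixpoints are nested according to $p$, least for odd $p$ and greatest for even $p$. The formula $\Phi_q$ is evident except at coface instructions. If Eve owns such an instruction, it is

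$$\bigvee_{\mathfrak P,\bar c,O}\exists\bar y\Big(\mathrm{mor}_{\mathfrak P}(\bar y)\wedge\bar x=\bar y_{\bar c\pi}\wedge\bigwedge_{(\bar d,q'',p)\in O}Z_{q'',p}(\bar y_{\bar d})\Big),$$

where $O$ ranges over the enforceable sets. If Adam owns it, the formula is

$$\neg\bigvee_{\mathfrak P,\bar c,O'}\exists\bar y\Big(\mathrm{mor}_{\mathfrak P}(\bar y)\wedge\bar x=\bar y_{\bar c\pi}\wedge\bigwedge_{(\bar d,q'',p)\in O'}\neg Z_{q'',p}(\bar y_{\bar d})\Big),$$

where $O'$ ranges over the sets of outcomes that meet every enforceable set. Here $\bar y$ has one variable for each element of $\mathfrak P$. The formula $\mathrm{mor}_{\mathfrak P}$ asserts the facts of $\mathfrak P$, and says that each port is sent to a guarded tuple of the same atomic type. All occurrences of the variables $Z_{q,p}$ are positive.

It remains to supply syntactic guards. Replace $Z_{q,p}$ by variables standing for $\alpha(\bar z)\wedge Z_{q,p}(\bar x)$, one for each guard $\alpha(\bar z)$ up to renaming and each tuple $\bar x$ over $\bar z$. For empty $\bar x$ use only $\alpha=\top$. In each displayed disjunct, choose a guard for every port of $\mathfrak P$, filling its other places with fresh existential variables. These choices become part of the outer disjunction.

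Now every negation and every fixpoint has a guard, which can be made strict by repeating it under the negation. A disjunct uses at most $k+l$ variables, plus at most $l$ for each of at most $(k+1)^l$ ports.

If $\sigma_g=\emptyset$, only complexes whose ports have at most one element admit a morphism to $\mathfrak A^\sharp$. No fresh variables are then needed, and the free variable, if any, can be substituted for the variable of $\bar y$ equated with it. This gives width at most $k$. ∎

### 3.3. The definability problem

We can now state the main theorem. The signatures $\sigma_g\subseteq\sigma'\subseteq\sigma$ are part of the input.

**Theorem 3.3.**

1. *Given $l$ and a sentence $\phi\in\mathrm{GSO}[\sigma]$ that is promised to be $\mathrm{GN}^l[\sigma]$-invariant, one can decide whether $\phi$ is equivalent to a sentence of $\mathrm{GNFP}[\sigma',\sigma_g]$, and construct such a sentence if there is one.*
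2. *For $\phi\in\mathrm{GNFP}[\sigma]$ the decision problem is 2-ExpTime-complete. It is hard already for $\phi\in\mathrm{GNF}$, $\sigma'=\sigma$ and $\sigma_g=\emptyset$.*
3. *If $\phi\in\mathrm{GNFP}[\sigma]$ is definable in $\mathrm{GNFP}[\sigma',\sigma_g]$, it has a definition in normal form of width at most $2^{2^{2^{\mathrm{poly}(m)}}}$, where $m$ is the size of the input. There are GNFP sentences $\phi_n$ of size polynomial in $n$ that are definable in UNFP, but not in $\mathrm{UNFP}^k$ for any $k\le2^{2^{2^n}}$.*

The proof occupies Sections 4 and 5. We first dispose of $\sigma'$. Let $\phi^0$ say that $\phi$ holds after all relations outside $\sigma'$ are emptied. For GNFP it is obtained by replacing their atoms, and the subformulas that these atoms guard, by $\bot$. For GSO one also restricts second-order quantifiers to $\sigma'$-guarded relations. The sentence $\phi^0$ is $\mathrm{GN}^l[\sigma']$-invariant.

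If $\phi$ is definable over $\sigma'$, it is equivalent to $\phi^0$. This equivalence is decidable [BBV19, Section 3.3], and in 2-ExpTime for GNFP [BtCS15]. We test it and continue with $\phi^0$. So from now on $\sigma'=\sigma$.

## 4. Identifying GNFP definable sentences

### 4.1. The two tests

The absorption test is the following statement.

> **Abs:** for every aligned morphism $\mathfrak C\to\mathfrak B$, we have $(K(\mathfrak B)+K(\mathfrak C))/\mathfrak B\equiv K(\mathfrak B)$.

By Lemma 2.4, Abs implies the same statement for arbitrary morphisms of complexes.

A *marking* of a tree complex $\mathfrak B$ with tree $T$ gives each node a colour $0$ or $1$, and designates some monochromatic edges as *cuts*. Let $E_i$ be the set of cuts of colour $i$. An edge whose ends have different colours is a *border*.

The marking is *$(j,n)$-sparse* if every downward path that starts with a border, ends with a cut, and contains no port edge has at least $n$ distinct separators of size $j$. It is *strongly* $(j,n)$-sparse if this holds for all such paths, downward or not.

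For $i\in\{0,1\}$, the *$i$-pieces* are the complexes spanned by the components of $T-E_i$. The system $\mathrm{Split}_j(\mathfrak B)$ has disjoint copies of all $0$-pieces and all $1$-pieces as its parts. Two tuples are identified if they are copies of the same tuple of $\mathfrak B$, and that tuple is a port or has fewer than $j$ distinct entries. This is a system over $\mathfrak B$. The cut test is the following statement.

> **Cut$(j,n)$:** for every tree complex $\mathfrak B$ with a $(j,n)$-sparse marking, we have $\mathrm{Split}_j(\mathfrak B)\equiv K(\mathfrak B)$.

Note that Cut$(j,n)$ implies Cut$(j,n+1)$.

**Example 4.1.** Let $\phi$ say that a binary relation $R$ has a directed cycle, and let $\sigma_g=\{R\}$. Decompose a long cycle $c_0,\dots,c_m$ into a path of bags $\{c_0,c_i,c_{i+1}\}$, with the guarded sets as ports. Place a cut of colour $0$, then a border, and much later a cut of colour $1$. Every piece is a forest. The unfolding of $\mathrm{Split}_2$ glues these forests along vertices and edges in a tree pattern, so it has no cycle. Hence Cut$(2,n)$ fails for every $n$.

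**Theorem 4.2.** *The sentence $\phi$ is definable in $\mathrm{GNFP}[\sigma,\sigma_g]$ iff Abs holds and there is $n\ge1$ such that Cut$(j,n)$ holds for all $2\le j\le l$. In that case $\phi$ is equivalent to $\psi_{N,k_0}$, where*

$$N=(8n+1)^l\qquad\text{and}\qquad k_0=l\,(|Q|\,l^l+1)^{N+1}.$$

### 4.2. Definable sentences pass the tests

Let $X$ be a system with parts, over a tree complex $\mathfrak B$ with tree $T$. Assume that ports with the same image are identified in $X$. Call a part *plain* if it is a subcomplex of $\mathfrak B$, mapped to $\mathfrak B$ by inclusion.

**Lemma 4.3.** *Suppose that for each $Y\subseteq B$ with $|Y|\le k$ there is a set $F$ of edges of $T$ such that:*

- *(a) for each $e\in F$, all occurrences in plain parts of a fixed enumeration of $S_e\cap Y$ are identified in $X$;*
- *(b) for each component of $T-F$, some plain part contains all elements of $Y$ that occur in its bags.*

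*If $\phi$ is definable in $\mathrm{GNFP}^k[\sigma,\sigma_g]$, then $X\equiv K(\mathfrak B)$.*

*Proof.* Let $h:\mathfrak U\to\mathfrak B$ be the morphism from the unfolding of $X$. By Lemmas 2.1, 2.3 and 3.1, it suffices to show that $h$ is a $k$-cover. Guarded sets are ports, so the first condition holds.

Let $\bar u$ enumerate a guarded set of $\mathfrak U$, and let $Y$ contain $h(\bar u)$, with $|Y|\le k$. Take $F$, and choose a plain part for each component of $T-F$ as in (b). Start with a component that has a bag containing $h(\bar u)$. By (U2), its part has a copy in which $h(\bar u)$ is represented by $\bar u$. Use this copy to lift the elements of $Y$ in that component.

Now proceed outwards through the tree of components. On crossing $e\in F$, condition (a) and (U2) give a copy of the next part that agrees with the lift already chosen on $S_e\cap Y$. An element that occurs in two components lies in every separator between them, so the lifts combine into one map $s$. Each fact lies in a bag, so $s$ is a homomorphism on $\mathfrak B[Y]$. ∎

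*Proof of Theorem 4.2, left to right.* Let $\phi$ be definable with width $k$. For Abs, apply Lemma 4.3 with $F=\emptyset$, since $\mathfrak B$ is itself a plain part.

For Cut$(j,n)$ take $n>2^k$. Given $Y$, let $F$ consist of the edges $e$ for which $S_e\cap Y$ is a port or has fewer than $j$ elements. Then (a) holds.

Suppose that a component of $T-F$ contains cuts of both colours. One of them differs in colour from the top node of the component. So the component contains a downward path from a border to a cut. This path has no port edge, and all its separators of size $j$ are subsets of $Y$. There are at most $2^k<n$ of these, which contradicts sparsity. Each component therefore avoids $E_0$ or $E_1$, and so lies within a piece. This gives (b). ∎

### 4.3. Sentences that pass the tests are definable

Assume Abs, and Cut$(j,n)$ for $2\le j\le l$. Fix a structure $\mathfrak A$. Put $\kappa=\max(|A|,\aleph_0)$ and $\mathfrak D=\mathfrak D_{N,\kappa}$. For a system $X$ over $\mathfrak A^\sharp$, write

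$$\langle X\rangle=(X+K(\mathfrak D))/\mathfrak A^\sharp .$$

We will start from $\langle K(\mathfrak A^\sharp)\rangle$ and cut the first summand until each of its blocks already occurs in $\mathfrak D$. The first step shows that the cut test can be applied inside $\langle\cdot\rangle$.

**Lemma 4.4.** *Let $\mathfrak C$ be a tree complex with a morphism to $\mathfrak A^\sharp$ and a strongly $(j,n)$-sparse marking. Then $\langle K(\mathfrak C)\rangle\equiv\langle\mathrm{Split}_j(\mathfrak C)\rangle$.*

*Proof.* Let $\mathfrak U$ be the unfolding of $\langle K(\mathfrak C)\rangle$, with parts $\mathfrak C$ and $\mathfrak D$. Mark every copy of $\mathfrak C$ in the same way as $\mathfrak C$. Give all other nodes colour $0$, and add no further cuts.

By (U1), all linking edges are port edges. A path without port edges therefore stays in one copy, and strong sparsity shows that the marking of $\mathfrak U$ is $(j,n)$-sparse. Hence

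$$\langle K(\mathfrak C)\rangle\equiv K(\mathfrak U)\equiv\mathrm{Split}_j(\mathfrak U).$$

It remains to give an open map $r:\mathrm{Split}_j(\mathfrak U)\to\langle\mathrm{Split}_j(\mathfrak C)\rangle$. Write $(i,v,\bar u)$ for a tuple $\bar u$ in the bag of $v$, taken in the $i$-piece of $v$. If $v$ and $\bar u$ are copies of $v_0$ and $\bar c$ from $\mathfrak C$, send this point to the class of $(i,v_0,\bar c)$. If $v$ lies in a copy of $\mathfrak D$, send it to the class of the original tuple of $\mathfrak D$. Send the empty tuple to itself.

On ports, the value of $r$ depends only on the image in $\mathfrak A$, so it is well defined. A non-port $\bar u$ occurs in the bags of only one copy. Two triples $(i,v,\bar u)$ and $(i',v',\bar u)$ denote the same point iff $\bar u$ has fewer than $j$ distinct entries, or $i=i'$ and the path from $v$ to $v'$ avoids $E_i$. The same rule applies in $\mathrm{Split}_j(\mathfrak C)$, and in a copy of $\mathfrak D$ the value depends only on $\bar u$. So $r$ is well defined, and it preserves types and faces.

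At a non-port, cofaces lift within the same copy. For a copy of $\mathfrak C$ this follows from the rule just stated, and a copy of $\mathfrak D$ contains no cuts. At a port $\bar u$, consider a $\pi$-coface of its $r$-image, represented by a tuple $\bar c$ of a piece of $\mathfrak C$ or of $\mathfrak D$. Then $\bar c\pi$ is a port with the same image in $\mathfrak A$ as $\bar u$. By (U2), there is a copy in which $\bar c\pi$ is represented by $\bar u$, and the coface lifts there. ∎

Call a tree complex *$j$-shallow* if every path whose separators are all non-ports of size at least $j$ has at most $8n$ distinct separators of size exactly $j$. This does not depend on the root.

**Lemma 4.5.** *Let $2\le j\le l$. Let $\mathfrak C$ be a tree complex with at most $\kappa$ nodes and a morphism to $\mathfrak A^\sharp$, which is $i$-shallow for all $i>j$. Then there is another such complex $\mathfrak C'$ that is also $j$-shallow and satisfies $\langle K(\mathfrak C)\rangle\equiv\langle K(\mathfrak C')\rangle$.*

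*Proof.* Call a $j$-edge *fresh* if no edge above it has the same separator. If two edges have separator $S$, then all separators between them contain $S$. So a $j$-edge that is not fresh has the same separator as the nearest $j$-edge above it.

The *level* of a node is the number of fresh edges above it. Colour a node of level $t$ by $\lfloor t/2n\rfloor\bmod2$. Let the cuts be the fresh edges whose lower end has level congruent to $n$ modulo $2n$. These edges are monochromatic.

The lower end of a border has level divisible by $2n$, so its level differs by at least $n$ from that of the lower end of any cut. A path containing both edges therefore has a downward leg with at least $n$ fresh edges. Their separators are distinct. Thus the marking is strongly $(j,n)$-sparse.

The set $E_i$ consists of the fresh edges whose lower end has level congruent to $n+2ni$ modulo $4n$. So a downward path in a piece has fewer than $4n$ fresh edges, and hence at most $4n$ distinct separators of size $j$. An arbitrary path in a piece has at most $8n$.

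Let $\mathfrak C'$ be the unfolding of $\mathrm{Split}_j(\mathfrak C)$. By (U1), its linking separators are ports or have size less than $j$. A path whose separators are non-ports of size at least $j$ thus stays in one copy of one piece. It follows that $\mathfrak C'$ is $j$-shallow and inherits $i$-shallowness for $i>j$. Finally, Lemmas 4.4 and 2.2 give

$$\langle K(\mathfrak C)\rangle\equiv\langle\mathrm{Split}_j(\mathfrak C)\rangle\equiv\langle K(\mathfrak C')\rangle .\qquad∎$$

Shallowness bounds the number of distinct separators on a path, but a separator may still recur many times. Rearranging the tree removes these repetitions.

**Lemma 4.6.** *If a tree complex is $j$-shallow for all $2\le j\le l$, then each of its blocks has a decomposition with the same bags and height at most $N$.*

*Proof.* Root the block at its top node. For any other node $v$, let $S_v$ be the separator above $v$. Give $v$ a new parent, namely its highest ancestor in the block whose bag contains $S_v$. This is again a tree decomposition. Indeed, if $v$ contains an element $a$ but is not the top node containing it, then $a\in S_v$, so the new parent contains $a$.

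Let $v_0,\dots,v_m$ be a downward path in the new tree. The sets $S_{v_1},\dots,S_{v_m}$ are distinct. For if $S_{v_i}=S_{v_{i'}}$ with $i<i'$, the new parent of $v_{i'}$ would lie strictly above $v_i$.

Every old separator between $v_{i-1}$ and $v_i$ contains $S_{v_i}$. An interval of indices on which $|S_{v_i}|\ge j$ therefore gives an old path whose separators are non-ports of size at least $j$. So the interval has at most $8n$ indices with $|S_{v_i}|=j$.

Let $L_j$ be the greatest length of such an interval. Then $L_{l+1}=0$ and $L_j+1\le(8n+1)(L_{j+1}+1)$. Non-ports have at least two elements, so $m\le L_2<N$. ∎

The last step bounds the branching.

**Lemma 4.7.** $P_{N,\kappa}(\mathfrak A)\equiv P_{N,k_0}(\mathfrak A)$.

*Proof.* The second system is contained in the first. The two have the same ports, since the subcomplex on a single port has at most $l$ elements. Let $\tau$ be a positional winning strategy on $P_{N,\kappa}(\mathfrak A)$, for whichever player wins there.

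Consider a summand $(\mathfrak P,g)$ and a non-port $\bar c$ in it. For each non-port $\bar d$ of $\mathfrak P$, fix a node $t(\bar d)$ whose bag contains it. Let $V$ be the least set of nodes that contains the path from the root to $t(\bar c)$ and is closed under the following rule:

> If $v\in V$, a non-port $\bar d$ lies in the bag of $v$, and $\tau$ moves from some $(\bar d,q)$ to a coface $\bar d'$ with $t(\bar d')$ strictly below $v$, then the child of $v$ towards $t(\bar d')$ is in $V$.

The set $V$ is closed under ancestors, and each node has at most $|Q|\,l^l+1$ children in $V$. So $V$ spans a complex $\mathfrak P_{\bar c}$ with at most $k_0$ elements and height at most $N$.

The strategy $\tau$ never leaves $\mathfrak P_{\bar c}$ from a non-port. To see this, suppose that it moves from $\bar d$, in the bag of $v\in V$, to a coface $\bar d'$. Then $\bar d$ lies in every bag on the path from $v$ to $t(\bar d')$. The top node of this path is in $V$, and the rule adds the nodes from there down to $t(\bar d')$.

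The same player now wins on $P_{N,k_0}(\mathfrak A)$ by maintaining a shadow play on $P_{N,\kappa}(\mathfrak A)$ that follows $\tau$. The two plays coincide at ports. If the opponent moves from a port to a non-port, the shadow play does the same, and the plays coincide until the next port. If $\tau$ moves from a port to a non-port $\bar c$ of $(\mathfrak P,g)$, the player moves to the copy of $\bar c$ in a summand isomorphic to $\mathfrak P_{\bar c}$ with the restriction of $g$. Until the next port, the shadow play is the image of the real play under the inclusion into $\mathfrak P$.

The opponent's moves are always legal in the shadow play, and the moves of $\tau$ are always available in the real play. Both plays visit the same states and types, so the real play is won. ∎

*Proof of Theorem 4.2, right to left.* Let $\mathfrak C_{l+1}$ be the unravelling of $\mathfrak A^\sharp$. Apply Lemma 4.5 for $j=l,\dots,2$ to obtain $\mathfrak C_l,\dots,\mathfrak C_2$. By Abs and Lemmas 2.2, 2.4 and 4.5,

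$$K(\mathfrak A^\sharp)\equiv\langle K(\mathfrak A^\sharp)\rangle\equiv\langle K(\mathfrak C_{l+1})\rangle\equiv\dots\equiv\langle K(\mathfrak C_2)\rangle .$$

By Lemma 4.6, each block of $\mathfrak C_2$, with its morphism to $\mathfrak A^\sharp$, is isomorphic to a summand of $\mathfrak D$. Every tuple of $K(\mathfrak C_2)$ lies in a block. A non-port lies in exactly one block, together with all its cofaces.

These isomorphisms and the identity on $\mathfrak D$ therefore define a map $\langle K(\mathfrak C_2)\rangle\to P_{N,\kappa}(\mathfrak A)$. It is open: at a non-port of $\mathfrak C_2$ cofaces lift to its block, and at all other points they lift to $\mathfrak D$. Lemma 4.7 now gives $K(\mathfrak A^\sharp)\equiv P_{N,k_0}(\mathfrak A)$. By Lemmas 3.1 and 3.2, $\mathfrak A\models\phi$ iff $\mathfrak A\models\psi_{N,k_0}$. ∎

## 5. Decidability and complexity of GNFP definability

### 5.1. Automata for the tests

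We code a tree complex by labelling its tree. Elements receive names from a pool of size $2l$, so that at adjacent nodes two elements are equal exactly when their names are. A label lists the names, facts and ports of the bag. It may also carry a marking, with the data of an edge stored at its lower end. For an aligned morphism it carries two bags and the map between them. Correctness of a code is a condition on single labels and on adjacent pairs of labels.

On codes we use two-way alternating parity automata. In each state, one player chooses the next state and whether to stay, go to the parent, or go to a child.

**Lemma 5.1.** *The codes of aligned morphisms with $(K(\mathfrak B)+K(\mathfrak C))/\mathfrak B\not\equiv K(\mathfrak B)$ are recognized by a two-way alternating parity automaton with $\mathrm{poly}(|Q|,|\sigma|,l^l)$ states. For each $j$, so are the codes of marked tree complexes with $\mathrm{Split}_j(\mathfrak B)\not\equiv K(\mathfrak B)$.*

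*Proof.* A point of any of these systems is represented by a node, a tuple of names at that node, and a *sheet*. The sheet is $\mathfrak B$ or $\mathfrak C$ in the first case, and $0$ or $1$ in the second. Two representations denote the same point iff they are connected by the following steps.

- In $K(\mathfrak B)$: move to an adjacent node that contains the tuple.
- In $(K(\mathfrak B)+K(\mathfrak C))/\mathfrak B$: do the same within a sheet, or pass in either direction between a port of $\mathfrak C$ and its image at the same node.
- In $\mathrm{Split}_j(\mathfrak B)$: in sheet $i$, cross an edge outside $E_i$ whose separator contains the tuple. A tuple that is a port or has fewer than $j$ distinct entries may also change sheet, and may cross a cut whose separator contains it.

We simulate $\mathcal A$ by storing its state, the sheet and the tuple. Only coface moves are not local. To make one, its owner takes finitely many of the steps above, and then selects a coface in the current bag and sheet. Every coface is reachable in this way, because each of its representations yields a representation of its face.

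To force these walks to end, give Eve's walking states priority $1$ and Adam's priority $0$, and raise all other priorities by $2$. The lemma follows by complementation, union and intersection of alternating automata, together with a check that the code is correct. ∎

To express sparsity, add three flags to the nodes of a marked code. A node is a *reset* if the edge above it is a border. The *phase* of a node $v$ is the path to $v$ from the nearest reset at or above $v$, or from the root if there is none. The edges *of* the phase are the edges directly above its nodes.

- The node $v$ is a *tick* if the edge above it is a $j$-edge whose separator does not occur earlier in its phase.
- The node $v$ is a *check* if the edge above it is a cut, and its phase starts with a reset and has no port edge.

Call a flagged tree *$n$-spaced* if the phase of every check contains at least $n$ ticks. A marking is $(j,n)$-sparse exactly when its correctly flagged code is $n$-spaced.

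The flags can be verified down each branch. It suffices to remember one bit, together with the names of the last separator of size $j$ in the phase for as long as they all persist. Adding this verification to Lemma 5.1 gives an automaton $\mathcal B_j$, of the same order of size and independent of $n$, such that

$$\text{Cut}(j,n)\text{ fails}\iff\mathcal B_j\text{ accepts an }n\text{-spaced tree.}$$

Let $D$ be the number of states of $\mathcal B_j$. In an accepted tree, fix a positional winning strategy for Eve. Keep the root and, recursively, only the children to which this strategy moves. The resulting tree has degree at most $D$. It is still accepted, and it is still $n$-spaced if the original was. We may therefore work on complete $D$-ary trees, padded with blank nodes.

By Vardi's theorem [Var98], on such trees $\mathcal B_j$ can be converted into an equivalent nondeterministic top-down parity automaton $\mathcal N_j$ with $2^{\mathrm{poly}(D)}$ states and $\mathrm{poly}(D)$ priorities. The same applies to the automaton for Abs.

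### 5.2. Bounding the spacing

**Lemma 5.2.** *Let $\mathcal N$ be a nondeterministic parity automaton on flagged $D$-ary trees, with $s$ states and $d$ priorities. If it accepts an $(sd+2)$-spaced tree, then it accepts an $n$-spaced tree for every $n\ge1$.*

*Proof.* Fix such a tree $t$ and an accepting run. The *key* of a node consists of its state and the largest priority in its phase. A tick $v$ is a *return* if its phase contains a tick $u(v)$ with the same key, other than $v$ and other than the first node of the phase. A phase without returns has at most $sd+1$ ticks.

We define a new tree whose nodes carry pairs $(v,m)$, where $v$ is a node of $t$ and $m\le n$. Such a node takes its label, flags and state from $v$. Put $\epsilon(w)=1$ if $w$ is a tick, and $\epsilon(w)=0$ otherwise. The root carries $(w,\epsilon(w))$, where $w$ is the root of $t$.

Let $w$ be the $i$-th child of $v$, and let $m'=\min(n,m+\epsilon(w))$. The $i$-th child of a node carrying $(v,m)$ carries:

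- $(w,\epsilon(w))$, if $w$ is a reset;
- $(u(w),m')$, if $w$ is a return and $m'<n$ (we call this a *jump*);
- $(w,m')$, otherwise.

Since $w$ and $u(w)$ have the same state, this defines a run. Both are ticks and neither is a reset. So $m$ is the number of ticks in the new phase, capped at $n$.

By induction, if $(v,m)$ occurs with $m<n$, then the phase of $v$ in $t$ has no return. It then has at most $sd+1$ ticks, so $v$ is not a check. The new tree is therefore $n$-spaced.

Consider a branch of the new tree. Each jump increases $m$, so fewer than $n$ jumps occur without an intervening reset. If the branch has finitely many resets, it eventually follows a branch of $t$, and is accepting.

Otherwise its resets are copies of nodes $v_1,v_2,\dots$ of $t$. Jumps stay within a phase, so these nodes are the consecutive resets of one branch of $t$. Jumps also preserve keys. Hence the largest priority seen since the last reset always equals the second component of the current key. The two branches thus have the same largest priority between corresponding resets, and the new branch is accepting. ∎

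### 5.3. Upper bounds

Let $n_j=s_jd_j+2$, where $\mathcal N_j$ has $s_j$ states and $d_j$ priorities. By Lemma 5.2, Cut$(j,n)$ holds for some $n$ iff it holds for $n_j$. The latter is an emptiness test for the product of $\mathcal N_j$ with a counter up to $n_j$. Abs is also an emptiness test.

By Theorem 4.2, $\phi$ is definable iff all these tests succeed. In that case $\psi_{N,k_0}$, computed from $n=\max_jn_j$, is a definition. This proves Theorem 3.3(1).

For input in GNFP, $l$ is linear in the size of the input. Then $|Q|$, $D$ and $d_j$ are exponential, while $s_j$, $n_j$ and the alphabet are doubly exponential. Emptiness of a nondeterministic parity automaton with $s$ states and $d$ priorities, on $D$-ary trees over an alphabet $\Sigma$, is a parity game that can be solved in time $(|\Sigma|\,s^{D+1})^{O(d)}$. So the tests run in doubly exponential time.

Moreover, $N=(8n+1)^l$ is doubly exponential. Hence $k_0$ and the width in Lemma 3.2 are triply exponential. This proves the upper bounds in Theorem 3.3(2) and (3).

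### 5.4. Lower bounds

**Complexity.** We reduce from satisfiability of GNF in nonempty structures, which is 2-ExpTime-hard [BtCS15]. Given $\chi$, take a fresh binary relation $E$ and put

$$\phi=\chi\wedge\exists xy\,(Exy\wedge\neg Eyx).$$

If $\chi$ has no nonempty model, then $\phi$ is equivalent to $\bot$.

Otherwise let $\mathfrak A$ be a nonempty model of $\chi$, with $E$ interpreted as equality. Let $\mathfrak A'$ consist of two disjoint copies of $\mathfrak A$, with one extra $E$-edge from the first copy of some element to its second copy. The projection $\mathfrak A'\to\mathfrak A$ is a $k$-cover for every $k$ and every guard signature that omits $E$. In particular $\mathfrak A'\models\chi$.

So $\phi$ holds in $\mathfrak A'$ and fails in $\mathfrak A$. By Lemma 2.1 it is not definable in UNFP. This completes the proof of Theorem 3.3(2).

**Width.** We use the familiar counter whose $2^n$ bits are addressed by $n$-tuples. Let $\bar z=(z_0,z_1)$. For $w\in\{0,1\}^n$, also read as a number, put $\bar z_w=(z_{w_1},\dots,z_{w_n})$.

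Let $\mathrm{last}(\bar z,\bar x)$ say that $\bar x=\bar z_{1\cdots1}$. Let $\mathrm{next}(\bar z,\bar x,\bar x')$ say that $\bar x=\bar z_w$ and $\bar x'=\bar z_{w+1}$ for some $w<2^n-1$. Both are positive Boolean combinations of $O(n^2)$ equalities. Define the following formulas, where $\mathrm{Agree}$ and $\mathrm{Tree}$ are least fixpoints guarded by the relations $G$ and $V$:

$$\begin{aligned}
\mathrm{Agree}(\bar z,u,v,\bar x)&:=G\bar zuv\bar x\wedge\Big(\mathrm{last}(\bar z,\bar x)\vee\exists\bar x'\big(\mathrm{next}(\bar z,\bar x,\bar x')\\
&\qquad\qquad\wedge\textstyle\bigvee_{b\in\{0,1\}}(B_b\bar zu\bar x'\wedge B_b\bar zv\bar x')\wedge\mathrm{Agree}(\bar z,u,v,\bar x')\big)\Big),\\
\mathrm{Less}(\bar z,u,v)&:=\exists\bar x\,\big(B_0\bar zu\bar x\wedge B_1\bar zv\bar x\wedge\mathrm{Agree}(\bar z,u,v,\bar x)\big),\\
\mathrm{Stop}(\bar z,u)&:=F\bar zu\vee z_0=z_1\vee\exists\bar x\,(B_0\bar zu\bar x\wedge B_1\bar zu\bar x),\\
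\mathrm{Tree}(\bar z,u)&:=V\bar zu\wedge\Big(\mathrm{Stop}(\bar z,u)\vee\textstyle\bigwedge_{e\in\{0,1\}}\exists v\,\big(S_e\bar zuv\wedge\mathrm{Less}(\bar z,u,v)\wedge\mathrm{Tree}(\bar z,v)\big)\Big),\\
\phi_n&:=\exists\bar zu\,\big(I\bar zu\wedge\mathrm{Tree}(\bar z,u)\big).
\end{aligned}$$

This is a GNFP sentence of size polynomial in $n$.

*It is definable in UNFP.* The fixpoint $\mathrm{Agree}$ closes within $2^n$ stages, since for fixed $\bar z,u,v$ it contains only tuples $\bar z_w$. Give $u$ the value $\sum\{2^w:B_1\bar zu\bar z_w\}$, which is less than $2^{2^n}$. If $\mathrm{Stop}$ fails at both $u$ and $v$, then $\mathrm{Less}(\bar z,u,v)$ implies that $u$ has a smaller value than $v$.

A tuple that enters $\mathrm{Tree}$ at a stage $t>1$ fails $\mathrm{Stop}$, and has a $\mathrm{Less}$-successor that enters at stage $t-1$. So $\mathrm{Tree}$ closes within $2^{2^n}+1$ stages. Hence $\phi_n$ is equivalent to a positive existential sentence, which is in UNFP.

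*It needs large width.* Let $\mathfrak A$ consist of two elements $0,1$ and the nodes of a complete binary tree with $2^{2^n}$ levels. All its facts begin with $(0,1)$. The relation $V$ holds of all nodes, $I$ of the root and $F$ of the leaves. The relations $S_0,S_1$ give the children, and $G$ holds of each parent and child with each address. The relations $B_0,B_1$ give the level of each node in binary.

Then $\mathfrak A\models\phi_n$, no proper induced substructure satisfies $\phi_n$, and $|A|=2^{2^{2^n}}+1$.

Let $1\le k<|A|$, take $\sigma_g=\emptyset$, and choose $l\ge k$. Consider the system whose parts are the subcomplexes of $\mathfrak A^\sharp$ with at most $k$ elements, each as a single bag, and in which ports with equal images are identified. By (U2), its unfolding $\mathfrak U$ is a $k$-cover of $\mathfrak A$. Distinct copies in $\mathfrak U$ share at most one element.

Suppose that $\mathfrak U\models\phi_n$. The witnesses $z_0,z_1$ are distinct, and they occur in every fact that is used. So all these facts lie in one copy, and this copy satisfies $\phi_n$. But it is isomorphic to a proper induced substructure of $\mathfrak A$, a contradiction. By Lemma 2.1, $\phi_n$ is not definable in $\mathrm{UNFP}^k$. This completes the proof of Theorem 3.3. ∎

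### 5.5. A first-order consequence

**Corollary 5.3.** *It is 2-ExpTime-complete to decide whether a GNF sentence is equivalent to a UNF sentence.*

*Proof.* Ten Cate and Segoufin [tCS13, Section 3] show that UNFP sentences are invariant under UN-bisimulation, and that a first-order sentence with this invariance is equivalent to a UNF sentence. So a GNF sentence is definable in UNF iff it is definable in UNFP, and Theorem 3.3(2) applies. ∎

## 6. Identifying $\mathrm{UNFP}^k$ sentences

One further test controls the width exactly when $\sigma_g=\emptyset$.

**Theorem 6.1.** *Given $\phi\in\mathrm{GNFP}[\sigma]$, a signature $\sigma'\subseteq\sigma$, and $k\ge1$ in binary, it is 2-ExpTime-complete to decide whether $\phi$ is definable in $\mathrm{UNFP}^k[\sigma']$. Hardness holds for each fixed $k$.*

As before, we may assume $\sigma'=\sigma$. A *$k$-labelling* of a tree complex assigns, separately in each block, a number in $\{0,\dots,k\}$ to each element of the block. The system $\mathrm{Omit}(\mathfrak B)$ has one part for each block and each $i\in\{0,\dots,k\}$, obtained by deleting from the block the elements numbered $i$. Ports with the same image in $\mathfrak B$ are identified. The new test is the following statement.

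> **Del$(k)$:** for every $k$-labelled tree complex $\mathfrak B$, we have $\mathrm{Omit}(\mathfrak B)\equiv K(\mathfrak B)$.

**Lemma 6.2.** *The sentence $\phi$ is definable in $\mathrm{UNFP}^k[\sigma]$ iff it is definable in $\mathrm{UNFP}[\sigma]$ and Del$(k)$ holds.*

*Proof.* For the forward direction, apply Lemma 4.3 with $F$ the set of port edges. In each block, a set of at most $k$ elements misses one of the $k+1$ numbers, so its elements in that block lie in one part.

For the converse, Theorem 4.2 gives $N$ and $k_0$ such that $\phi$ is equivalent to $\psi_{N,k_0}$. By Lemma 3.2, it suffices to show that $P_{N,m}(\mathfrak A)\equiv P_{N,m-1}(\mathfrak A)$ for every $\mathfrak A$ and every finite $m>k$.

Number the elements of each $\mathfrak P\in\mathcal P_{N,m}$. Use all of $0,\dots,k$ if $\mathfrak P$ has exactly $m$ elements, and use only $0$ otherwise. Let $\mathfrak P^i$ be the result of deleting the elements numbered $i$. It is isomorphic to a member of $\mathcal P_{N,m-1}$. Fix such an isomorphism, taking the identity when nothing is deleted.

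Let $\mathfrak U$ be the unfolding of $P_{N,m}(\mathfrak A)$, with the summands as parts. Its linking edges are port edges. So each block other than the root lies in one copy of a summand, and inherits its numbering. By Del$(k)$,

$$P_{N,m}(\mathfrak A)\equiv K(\mathfrak U)\equiv\mathrm{Omit}(\mathfrak U).$$

Map the $i$-th part of a block in a copy of $(\mathfrak P,g)$ into the summand of $P_{N,m-1}(\mathfrak A)$ given by $\mathfrak P^i$ and the restriction of $g$. This preserves images in $\mathfrak A$, so it defines a map on $\mathrm{Omit}(\mathfrak U)$.

This map is open. The cofaces in $\mathfrak P^i$ of a non-port lie in the same block and avoid the number $i$, so they lift. A coface of a port lies in a summand $(\mathfrak P,g)$ with fewer than $m$ elements. By (U2), a copy of this summand is attached at the given port, and the coface lifts to it because $\mathfrak P^1=\mathfrak P$. ∎

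*Proof of Theorem 6.1.* Code a $k$-labelling by numbering the elements of each bag, with agreement across non-port edges. The simulation of Lemma 5.1 applies to $\mathrm{Omit}(\mathfrak B)$, with sheets $0,\dots,k$. A non-port moves within its sheet. A port moves through $\mathfrak B$ without a sheet, and the walk ends with the choice of a sheet $i$ and of a coface that avoids the number $i$.

The resulting automaton has $\mathrm{poly}(|Q|,|\sigma|,l^l,k)$ states, which is exponential in the input. Its emptiness, and hence Del$(k)$, can be decided in doubly exponential time as in Section 5. The upper bound now follows from Lemma 6.2 and Theorem 3.3.

The reduction in Section 5.4 produces sentences that are either equivalent to $\bot$ or not definable in UNFP at all. It therefore gives hardness for every $k$. ∎

## 7. Conclusions

For GSO sentences that are invariant under guarded negation bisimulation of a given width, definability in GNFP and UNFP is decidable without a bound on the width of the target. For input in GNFP it has the same complexity as satisfiability, although the width of a definition in normal form can be triply exponential.

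Two questions from [BBV19] on this topic are not settled here. First, Theorem 6.1 gives the complexity at a prescribed width only for unary negation. With relational guards, the backward mapping spends extra variables on guarding ports, so the deletion test no longer measures the width exactly. Second, our unfoldings are infinite, and the proofs do not address equivalence over finite structures.
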